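\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\aug}{\mathrm{aug}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Imag}{Im}

\title{Why Linear Projection Heads Are Discarded:\\ Dimensional Collapse from Sampling Noise}
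\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In SimCLR, features taken before the projection head classify better than features taken after it, even when the head is a square matrix. Gui, Ma and Zhong studied this puzzle in a Gaussian mixture model, using a simplified loss and infinitely many unlabeled samples, and left the finite-sample problem open. We analyze the original SimCLR loss on $n$ samples in dimension $p$ and show that, in their model, sampling noise alone produces the phenomenon.

First, when $n\asymp p$, every local minimizer has rank $O(p^{2/3})$, at every fixed temperature and positive augmentation strength and for every batch size. Second, the lost directions matter: a linear probe before the head, trained on the labels of the same $n$ samples, is strictly more accurate than any classifier after the head, however many labels the latter uses. Third, under low temperature or strong augmentation, the optimal head has a phase transition at the spectral detection threshold. Below it, the head annihilates the class direction. Above it, the head expands one part of that direction and annihilates another, and it helps when labels are scarce. Below the threshold, and for $n/p$ larger than a constant, we determine the order of the rank: it is $\min\{p,(n^3p)^{1/10}\}$.
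\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder together with a small map on top of it, called the projection head or projector. The loss is computed on the output of the projector, and the projector is then removed. \citet{chen2020} found that removing it improves linear classification even when it is a square matrix $W$. They also observed that the trained matrix is approximately of low rank (their Appendix B.4).

\subsection{The puzzle of linear projectors}

\citet{gui2023} isolated this puzzle by freezing the encoder and modeling its output as a Gaussian mixture with means $\pm\mu$. They asked what structure the loss imposes on $W$, and why a linear map changes downstream accuracy. For an approximate population loss, they showed that $W$ expands or shrinks the direction $\mu$, depending on the temperature and the augmentation. For heads of the form $I+\eta\mu\mu^\top/\|\mu\|^2$, they showed that shrinkage hurts the max-margin classifier and expansion helps it.

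These two results concern different regimes. The first takes $n=\infty$, while the second takes $n\asymp p$, where $\mu$ cannot be estimated consistently. Moreover, the heads in the second result are invertible, so they lose no information. \citet[Section 4.2 and Appendix B.5]{gui2023} leave a rigorous finite-sample analysis open, even for their modified loss. We take up their two questions for a head that is trained on the sample with the original loss.
\begin{enumerate}
\item[\textbf{Q1:}] \emph{What do minimizers of the finite-sample SimCLR loss look like?}
\item[\textbf{Q2:}] \emph{When is it provably better to discard the trained head?}
\end{enumerate}

\subsection{Our contributions}
\begin{enumerate}
\item We prove that all local minimizers have rank $O(p^{2/3})$ when $n\asymp p$ (Theorem~\ref{thm:collapse}). The result allows any number of classes and anisotropic features and augmentations. It involves no weight decay and no implicit bias of an optimizer.
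\item In the two-class model, we prove that the features before the head are strictly better than those after it, with an explicit gap that holds at every temperature and augmentation strength (Theorem~\ref{thm:gap}).
\item Under low temperature or strong augmentation, we locate the exact threshold at which the optimal head starts to expand the signal (Theorem~\ref{thm:phase}). Below that threshold we find the order of its rank when $n/p$ exceeds a constant (Theorem~\ref{thm:rank}).
\end{enumerate}

\subsection{Paper organization}
Section~\ref{sec:setup} gives the model. Section~\ref{sec:collapse} treats the rank of the head, Section~\ref{sec:gen} its effect on classification, and Section~\ref{sec:phase} the phase transition. Section~\ref{sec:related} discusses limitations and earlier work. All proofs are in the appendix.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. The orthogonal projector onto the row space of $W$ is $P_W$. For vectors in $\RR^n$, the symbols $\Ave$, $\Var_n$ and $\Cov_n$ denote the mean, variance and covariance of the entries. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters of the model, but never on $n$, $p$ or the batch size.

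\section{Feature-level modeling with finitely many samples}\label{sec:setup}

\subsection{Model setup}
The encoder outputs are $h_1,\dots,h_n\in\RR^p$. They form the rows of $H$, and $\hS=H^\top H/n$. Our main example is the two-class model of \citet{gui2023},
\begin{equation}\label{eq:gmm}
h_i=y_i\mu+g_i,\qquad y_i\sim\mathrm{Unif}\{\pm1\},\qquad g_i\sim\cN(0,I_p),\qquad \rho:=\|\mu\|^2,
\end{equation}
with all variables independent.

A batch consists of $B$ distinct samples chosen uniformly at random, where $2\le B\le n$ may depend on $p$. Each sample gives two views, obtained by adding independent $\cN(0,\Sigma_\aug)$ noise. In model \eqref{eq:gmm} we always take $\Sigma_\aug=\sigma^2I_p$ with $\sigma>0$ fixed. Denote the $N=2B$ views by $x_1,\dots,x_N$. Let $i(j)$ be the sample behind view $j$, and let $j'$ be the other view of that sample. For a fixed temperature $\tau>0$ and a nonzero $W\in\RR^{p\times p}$, set $z_j=Wx_j/\|Wx_j\|$, $S_{jk}=\langle z_j,z_k\rangle$, and
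\begin{equation}\label{eq:loss}
\cL_n(W)=\E\,\frac1N\sum_{j=1}^N\Big(-\frac{S_{jj'}}\tau+\log\sum_{k\ne j}e^{S_{jk}/\tau}\Big).
\end{equation}
The expectation is over the batch and the augmentations, with the data held fixed. This is the objective whose stochastic gradients SimCLR follows. In particular, each embedding is normalized by its own length, and the logarithm stays inside the expectation. The loss is continuous and scale invariant, so it has a global minimizer.

\subsection{Assumptions}
Our first theorem holds well beyond \eqref{eq:gmm}.

\begin{assumption}\label{as:data}
For a constant $K$, we have $n\ge p/K$ and $h_i\sim\cN(\mu_i,\Sigma)$ independently. The means satisfy $\|\frac1n\sum_i\mu_i\mu_i^\top\|\le K$ and $\max_i\|\mu_i\|^2=o(p)$. The eigenvalues of $\Sigma$ and $\Sigma_\aug$ lie in $[1/K,K]$.
\end{assumption}

After conditioning on the labels, this covers \eqref{eq:gmm}, mixtures with many components, and the spiked augmentations of \citet[Section 6]{gui2023}. The next assumption is used only in Theorems~\ref{thm:rank} and~\ref{thm:phase}.

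\begin{assumption}\label{as:regime}
Given $\delta_0>0$, at least one of the following holds:
\[
\text{(i) strong augmentation: }\sigma^2\ge\sigma_0^2\max\{1,\tau\};\qquad
\text{(ii) low temperature: }\tau\log(2B)\le\tau_0 .
\]
The positive constants $\sigma_0(\delta_0)$ and $\tau_0(\delta_0,\sigma)$ are chosen in the proof of Lemma~\ref{lem:lower}.
\end{assumption}

\section{Sampling noise drives dimensional collapse}\label{sec:collapse}

\subsection{All local minimizers have low rank}

\begin{theorem}[dimensional collapse]\label{thm:collapse}
Under Assumption~\ref{as:data}, there is a constant $C=C(K,\tau)$ such that w.h.p.\ every local minimizer $W$ of $\cL_n$ satisfies
\[
\rank W\le C\big((np)^{1/3}+\sqrt{n\log n}\big).
\]
In particular, $\rank W=O(p^{2/3})$ when $n\asymp p$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:collapse}.
\medskip

The theorem applies even to isotropic features and augmentations, where the population has no preferred noise direction. The proof shows that the gradient with respect to $W^\top W$ has the form $\nu I-H^\top DH/n+R$, where $\nu>0$, $D$ is diagonal, and $\|R\|_\Fr=O(1)$. The row space of a local minimizer lies in the kernel of this gradient. A large rank would therefore force many eigenvalues of $H^\top DH/n$ into a short interval. This is unlikely enough to be excluded for all weights $D$ at once.

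\subsection{The exact order of the rank}

\begin{theorem}[rank law]\label{thm:rank}
Consider model \eqref{eq:gmm} with $\rho^2n/p\le1$, where $\rho\ge0$ may depend on $p$. Let Assumption~\ref{as:regime} hold with $\delta_0=1$. There is a constant $C_1(\tau,\sigma)$ such that if $C_1p\le n\le p^{O(1)}$, then, uniformly over global minimizers $W$,
\[
\frac{\rank W}{k_*}=O_\PP(1)\quad\text{and}\quad\frac{k_*}{\rank W}=O_\PP(1),
\qquad\text{where } k_*=\min\{p,(n^3p)^{1/10}\}.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:rank}.
\medskip

In this setting the rank has order $p^{2/5}$ when $n\asymp p$. The head keeps a constant fraction of the dimensions only when $n\gtrsim p^3$, although it has just $p^2$ parameters.

The exponent has a simple heuristic explanation. Spreading the head over the top $k$ sample eigenvectors costs $1/k$ in uniformity. It costs $\sqrt{p/n}\,(k/p)^{2/3}$ in alignment, because this is the distance of the $k$th eigenvalue from the Marchenko--Pastur edge. The two costs balance at $k_*$.

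\section{Effect of the trained projector on generalization}\label{sec:gen}

We now work in model \eqref{eq:gmm} with $\rho>0$ fixed and $n/p\to\delta\in(0,\infty)$. A \emph{trained head} is a local minimizer of $\cL_n$ selected by any measurable rule that sees only $H$ and independent randomness. To express that the rule does not know $\mu$, we draw $\mu$ uniformly from the sphere of radius $\sqrt\rho$. For a rotation-equivariant rule, the conclusions then hold for every fixed $\mu$.

\paragraph{After the head.} For a fresh pair $(h,y)$, the Bayes error of predicting $y$ from $Wh$, given $W$ and $\mu$, is
\[
\Err_{\rm after}(W)=\Phi(-\|P_W\mu\|).
\]
This bounds from below the test error of every classifier that reads $Wh$, linear or not, with any number of labels.

\paragraph{Before the head.} As in linear evaluation, we reveal the labels of the $n$ training samples. Let $\Err_{\rm before}$ be the test error of the linear probe $\sign\langle\widehat\mu,h\rangle$, where $\widehat\mu=\frac1n\sum_iy_ih_i$.

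\medskip
Let $\mathsf m(\gamma)=\E\tanh(\gamma+\sqrt\gamma g)$ with $g\sim\cN(0,1)$. Define $\theta_{\rm sup}=\delta\rho/(1+\delta\rho)$, and let $\theta_*$ be the largest solution in $[0,1)$ of
\begin{equation}\label{eq:fixed}
\frac{\theta}{1-\theta}=\delta\rho\,\mathsf m(\rho\theta).
\end{equation}

\begin{theorem}[discarding the head is strictly better]\label{thm:gap}
Fix any $\tau,\sigma,\rho,\delta>0$ and any batch sizes. Every trained head satisfies $\|P_W\mu\|^2\le\rho\theta_*+o_\PP(1)$. Moreover,
\[
\Err_{\rm after}(W)\ge\Phi\big(-\sqrt{\rho\theta_*}\big)-o_\PP(1),\qquad
\Err_{\rm before}\xrightarrow{\ \PP\ }\Phi\big(-\sqrt{\rho\theta_{\rm sup}}\big),\qquad
\theta_*<\theta_{\rm sup}.
\]
If $\delta\rho^2\le1$, then $\theta_*=0$ and $\Err_{\rm after}(W)\to1/2$ in probability. A strictly positive gap remains if the probe is $\ell_2$-regularized logistic regression with a sufficiently large fixed penalty.
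\end{theorem}

\noindent The proof is in Appendix~\ref{app:gap}.
\medskip

For example, when $\delta=\rho=1$ the limiting error is about $0.24$ before the head and $0.5$ after it. The reason for the gap is that the head commits to $o(p)$ dimensions before seeing any label. We show that such a subspace captures no more of $\mu$ than the best single unsupervised estimate does. Labels supplied later cannot recover what lies in the kernel. For well-separated classes, $\theta_*$ is close to $\theta_{\rm sup}$ and the guaranteed gap is small.

\section{Simultaneous expansion and shrinkage}\label{sec:phase}

Following \citet{gui2023}, we measure expansion by $T(W)=\|W\mu\|^2/(\|W\|_\Fr^2\|\mu\|^2)$. The identity has $T=1/p$.

\begin{theorem}[phase transition]\label{thm:phase}
In the setting of Section~\ref{sec:gen}, let Assumption~\ref{as:regime} hold with $\delta_0=\delta$, and let the trained head $W$ be a global minimizer.
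\begin{enumerate}
\item If $\delta\rho^2\le1$, then $T(W)\le\|P_W\mu\|^2/\rho\to0$ in probability.
\item If $\delta\rho^2>1$, there is $c>0$ such that the following hold w.h.p. We have $T(W)\ge c$. The top $\lceil2/c\rceil$ right singular vectors of $W$ carry at least a fraction $c/2$ of $\|\mu\|^2$. The kernel of $W$ carries at least a fraction $1/(1+\delta\rho)$.
\item Let $\delta\rho^2>1$, and compute $\widehat\mu$ from $m$ fresh labeled samples, where $1\ll m\ll p$. Then the test error of $\sign\langle\widehat\mu,h\rangle$ tends to $1/2$, while that of $\sign\langle W\widehat\mu,Wh\rangle$ is at most $\Phi(-\sqrt{c\rho})+o_\PP(1)$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:phase}.
\medskip

The threshold $\delta\rho^2=1$ is the point at which an outlier separates from the spectrum of $\hS$. Within Assumption~\ref{as:regime}, it does not depend on $\tau$ or $\sigma$. \citet{gui2023} observed that class directions load on both ends of the singular spectrum of $W$, and they reproduced this using inhomogeneous augmentations. Part 2 shows that, with a finite sample, homogeneous augmentations already put mass on both ends. Part 3 and Theorem~\ref{thm:gap} show that the same head helps the same probe when labels are few and hurts it when the whole sample is labeled.

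\section{Discussion and related work}\label{sec:related}

\subsection{Scope of the results}
We freeze the encoder and use Gaussian augmentations, as in the theory of \citet{gui2023}. Our results concern exact minimizers and do not say how fast training approaches them. They are asymptotic, and our constants deteriorate as $\tau\to0$ or $\sigma\to0$. Above the threshold, we do not determine the order of the rank, and we do not prove that the intermediate singular vectors carry none of $\mu$.

\subsection{Related work}

\paragraph{Projection heads.} The closest work is \citet{gui2023}, which supplies the model and the questions. \citet{gupta2022} found empirically that heads are rank deficient, studied their null spaces, and proposed that a head selects a subspace of the features. Other explanations rest on the reweighting of features across layers \citep{xue2024}, an information bottleneck \citep{ouyang2025}, or the metric induced by the head \citep{chaudhry2026}. We know of no earlier proof of a strict gap for minimizers of the finite-sample loss \eqref{eq:loss}.

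\paragraph{Dimensional collapse.} \citet{jing2022} trace collapse in linear models to strong augmentation and to implicit regularization. \citet{ziyin2023} study it through tractable approximations of the landscape. \citet{torralba2026} minimize a Gaussian surrogate of InfoNCE, with population normalization, by water-filling over generalized eigenvectors. They note that the solution is typically of low rank, and the heuristic after Theorem~\ref{thm:rank} is of this type. The trade-off between alignment and uniformity is due to \citet{wang2020}. The loss \eqref{eq:loss} is not a function of second moments, so spectral solutions do not apply to it directly.

\paragraph{Techniques.} Bounding a rank through the kernel of a randomly perturbed dual matrix is an idea from the smoothed analysis of semidefinite programs \citep{bhojanapalli2018}. Lemma~\ref{lem:crowd} is an overcrowding estimate in the spirit of \citet{nguyen2018}. The Bayes overlap $\theta_*$ comes from \citet{miolane2017} and \citet{lelarge2019}; our step is to pass from estimators to subspaces of dimension $o(p)$. Lemma~\ref{lem:flat} uses the PAC-Bayesian smoothing method, applied to random matrices by \citet{oliveira2016} among others.

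\begin{thebibliography}{99}
\small
\bibitem[Bhojanapalli et al.(2018)]{bhojanapalli2018} S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. \emph{COLT}, 2018.
\bibitem[Bloemendal et al.(2014)]{bekyy} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. \emph{Electron. J. Probab.} 19, 2014.
\bibitem[Bloemendal et al.(2016)]{bkyy} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 2016.
\bibitem[Chaudhry(2026)]{chaudhry2026} F. Chaudhry. The geometry of projection heads: conditioning, invariance, and collapse. arXiv:2605.17180.
\bibitem[Chen et al.(2020)]{chen2020} T. Chen, S. Kornblith, M. Norouzi and G. Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
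\bibitem[Gui et al.(2023)]{gui2023} Y. Gui, C. Ma and Y. Zhong. Unraveling projection heads in contrastive learning: insights from expansion and shrinkage. arXiv:2306.03335.
\bibitem[Guo et al.(2005)]{guo2005} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem[Gupta et al.(2022)]{gupta2022} K. Gupta, T. Ajanthan, A. van den Hengel and S. Gould. Understanding and improving the role of projection head in self-supervised learning. arXiv:2212.11491.
\bibitem[Jing et al.(2022)]{jing2022} L. Jing, P. Vincent, Y. LeCun and Y. Tian. Understanding dimensional collapse in contrastive self-supervised learning. \emph{ICLR}, 2022.
\bibitem[Lelarge and Miolane(2019)]{lelarge2019} M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
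\bibitem[Miolane(2017)]{miolane2017} L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
\bibitem[Nguyen(2018)]{nguyen2018} H. H. Nguyen. Random matrices: overcrowding estimates for the spectrum. \emph{J. Funct. Anal.} 275, 2018.
\bibitem[Oliveira(2016)]{oliveira2016} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem[Ouyang et al.(2025)]{ouyang2025} Z. Ouyang, K. Hu, Q. Zhang, Y. Wang and Y. Wang. Projection head is secretly an information bottleneck. \emph{ICLR}, 2025.
\bibitem[Torralba and Weiss(2026)]{torralba2026} A. Torralba and Y. Weiss. A theory of contrastive learning with natural images. \emph{ICML}, 2026.
\bibitem[Wang and Isola(2020)]{wang2020} T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}, 2020.
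\bibitem[Xue et al.(2024)]{xue2024} Y. Xue, E. Gan, J. Ni, S. Joshi and B. Mirzasoleiman. Investigating the benefits of projection head for representation learning. \emph{ICLR}, 2024.
\bibitem[Ziyin et al.(2023)]{ziyin2023} L. Ziyin, E. S. Lubana, M. Ueda and H. Tanaka. What shapes the loss landscape of self-supervised learning? \emph{ICLR}, 2023.
\end{thebibliography}

\appendix

\section{Preliminaries on the loss}\label{app:prelim}

Replacing $h_i$ by $\Sigma_\aug^{-1/2}h_i$ and $W$ by $W\Sigma_\aug^{1/2}$ preserves the loss, the rank and local minimality. So, except in Appendix~\ref{app:gap}, we assume that $x_j=h_{i(j)}+\epsilon_j$ with $\epsilon_j\sim\cN(0,I)$. In model \eqref{eq:gmm} this divides the features by $\sigma$.

The loss depends only on $M=W^\top W$, and we write it as $\cL_n(M)$. We normalize $\tr M=1$, take $W=M^{1/2}$, and use coordinates in an eigenbasis of $M$, with eigenvalues $m_1\ge\dots\ge m_p$. Set
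\[
a=\|M\|_\Fr,\quad b=\sum_{l\ge3}m_l,\quad r_j=\|Wx_j\|,\quad q_i=q_i(M)=h_i^\top Mh_i,\quad\bar q=\Ave q,\quad\bar h=\frac1n\sum_ih_i .
\]
A pair $(j,k)$ is \emph{negative} if $k\notin\{j,j'\}$. Until Section~\ref{app:rmt} the data are deterministic and satisfy $\|\hS\|\le K$, and constants may depend on $K$ and $\tau$. We often use hypercontractivity: all $L^s$ norms, $2\le s<\infty$, of a quadratic polynomial in Gaussian variables are comparable.

\subsection{A Laplace transform}
Let $x\sim\cN(h,I)$ and $r=\|Wx\|$. For $t\ge0$, a Gaussian integral gives
\begin{equation}\label{eq:laplace}
\E e^{-tr^2}=\varphi(t)\,e^{-\sum_lw_l(t)h(l)^2},\qquad
\varphi(t)=\prod_l(1+2tm_l)^{-1/2},\qquad w_l(t)=\frac{tm_l}{1+2tm_l},
\end{equation}
where $h(l)$ is the $l$th coordinate of $h$. Under the law tilted by $e^{-tr^2}$, the coordinates of $x$ are independent, with
\begin{equation}\label{eq:tilt}
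x(l)\sim\cN\big((1-2w_l)h(l),\,1-2w_l\big).
\end{equation}
Clearly $\varphi(t)\le(1+2t)^{-1/2}$. Each residue class of indices modulo $3$ has eigenvalue sum at least $b/3$, so also $\varphi(t)\le(1+2tb/3)^{-3/2}$. Since $r^{-s}$ is a constant multiple of $\int_0^\infty t^{s/2-1}e^{-tr^2}dt$, we obtain, uniformly in $h$,
\begin{equation}\label{eq:small}
\PP(r\le u)\le e\,\varphi(u^{-2})\le2u,\qquad \E r^{-s}\le C_sb^{-s/2}\quad(0<s<3).
\end{equation}

\subsection{The gradient}
For $k\neq j$ define
\[
\pi_{jk}=\frac{e^{S_{jk}/\tau}}{\sum_{l\ne j}e^{S_{jl}/\tau}},\qquad
c_{jk}=\frac{\pi_{jk}+\pi_{kj}-2\cdot\mathbf 1\{k=j'\}}{2N\tau}.
\]
The differential of the batch loss is $\sum_{j\ne k}c_{jk}\,dS_{jk}$. Since $|S_{jk}|\le1$ and $N\ge4$,
\begin{equation}\label{eq:cjk}
\pi_{jk}\asymp N^{-1},\qquad1-\pi_{jk}\ge c,\qquad-c_{jj'}\asymp N^{-1},\qquad c_{jk}\asymp N^{-2}\ \text{ for negative pairs}.
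\end{equation}
Differentiating $S_{jk}=x_j^\top Mx_k/(r_jr_k)$ in $M$ leads to
\begin{equation}\label{eq:grad}
G=\E\sum_{j,k}F_{jk}x_jx_k^\top,\qquad F_{jk}=\frac{c_{jk}}{r_jr_k}\quad(k\ne j),\qquad F_{jj}=-\frac1{r_j^2}\sum_{k\ne j}c_{jk}S_{jk}.
\end{equation}
Suppose $\rank M\ge3$ and $\Theta\succeq0$. Along $M+t\Theta$, $t\ge0$, the derivative of the batch loss is dominated by a multiple of $\sum_j\|x_j\|^2/(x_j^\top Mx_j)$, which is integrable by \eqref{eq:small}. Hence the right derivative of $\cL_n$ at $t=0$ is $\tr(G\Theta)$. Every square $W$ equals $OM^{1/2}$ with $O$ orthogonal, and $O(M+t\Theta)^{1/2}\to W$ as $t\to0$. Thus $G\succeq0$ at a local minimizer. Also $\tr(GM)=0$ by \eqref{eq:grad}. Therefore every local minimizer of rank at least $3$ satisfies
\begin{equation}\label{eq:kkt}
G\succeq0,\qquad GM=0 .
\end{equation}

Let $\|X\|_{s|\iota}$ be the conditional $L^s$ norm of $X$ given the batch indices. For a random array $F$, put $\|F\|_*=\sum_{j,k}(\E\|F_{jk}\|_{5/4|\iota}^2)^{1/2}$. We identify a vector $D\in\RR^n$ with the corresponding diagonal matrix.

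\begin{lemma}\label{lem:decomp}
For a symmetric array $F$ of functions of the batch with $\|F\|_*<\infty$, define
\[
\nu=\E\sum_jF_{jj},\qquad D_i=-\sum_j\E[F_{jj}+F_{jj'}\mid i(j)=i].
\]
Then $\E\sum_{j,k}F_{jk}x_jx_k^\top=\nu I-H^\top DH/n+R$, where $\|R\|_\Fr\le C\|F\|_*$ and $\Ave(D^2)\le\|F\|_*^2$.

If $F$ is given by \eqref{eq:grad} and $b$ is bounded below by a positive constant, then $\|F\|_*$, $|\nu|$ and $\max_i|D_i|$ are at most $C$, and $\nu+\Ave D\ge c$.
\end{lemma}

\begin{proof}
For a symmetric matrix $\Theta$, let
\[
\xi_{jk}(\Theta)=x_j^\top\Theta x_k-\mathbf 1\{k\in\{j,j'\}\}\,h_{i(j)}^\top\Theta h_{i(j)}-\mathbf 1\{k=j\}\tr\Theta .
\]
Then $\tr(R\Theta)=\sum_{j,k}\E F_{jk}\xi_{jk}$. We claim that
\begin{equation}\label{eq:xi}
\E\,\xi_{jk}(\Theta)^2\le C\|\Theta\|_\Fr^2 .
\end{equation}
For $k\in\{j,j'\}$ this follows by expanding in the noise, since $\E\|\Theta h_{i(j)}\|^2\le K\|\Theta\|_\Fr^2$. For a negative pair, the law of $(i(j),i(k))$ is at most twice the uniform product law, so the left side is at most $2\tr\big((\Theta(\hS+I))^2\big)$. This proves the claim.

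H\"older's inequality with exponents $5/4$ and $5$, applied conditionally, and hypercontractivity now give $|\tr(R\Theta)|\le C\|F\|_*\|\Theta\|_\Fr$. The bound on $D$ follows from Minkowski's and Jensen's inequalities.

For \eqref{eq:grad}, the upper bounds follow from \eqref{eq:cjk} and from \eqref{eq:small} with $s=5/2$. Finally,
$\nu+\Ave D=-\E\sum_jF_{jj'}\ge c\,\E(r_1r_{1'})^{-1}\ge c/\E r_1^2\ge c/(1+K)$.
\end{proof}

\subsection{Upper and lower bounds on the loss}
Define $f(q)=q/(1+q)$ and $\Psi(t)=\log(1+(N-2)e^{-t/\tau})$. The function $\Psi$ is convex and decreasing, and $-1/\tau\le\Psi'(t)\le-c$ for $t\le2$.

\begin{lemma}\label{lem:upper}
Every $M$ satisfies $\cL_n(M)\le\Psi(f(\bar q))+Cv$, where $v=a^2+\Var_n(q)+\bar h^\top M\bar h+1/n$.
\end{lemma}

\begin{proof}
Let $Y_{jk}=x_j^\top Mx_k$. Define reference values $\bar Y_{jj}=1+\bar q$, $\bar Y_{jj'}=\bar q$, and $\bar Y_{jk}=0$ for negative pairs. The corresponding similarities are $\bar S_{jj'}=f(\bar q)$ and $\bar S_{jk}=0$. We have
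\begin{equation}\label{eq:Y}
Y_{jk}-\bar Y_{jk}=\xi_{jk}(M)+\mathbf 1\{k\in\{j,j'\}\}(q_{i(j)}-\bar q).
\end{equation}
By \eqref{eq:xi}, this has second moment at most $Cv$. Its mean is zero for $k\in\{j,j'\}$, and is $(n\bar h^\top M\bar h-\bar q)/(n-1)$ otherwise.

The function $S_{jk}=Y_{jk}/\sqrt{Y_{jj}Y_{kk}}$ is bounded by one and is smooth near $\bar Y$. So it differs from its linearization at $\bar Y$ by at most $C$ times the sum of the squared deviations of its three arguments. It follows that $|\E S_{jk}-\bar S_{jk}|+\E(S_{jk}-\bar S_{jk})^2\le Cv$. As a function of $(S_{jk})_{k\neq j}$, the $j$th term of \eqref{eq:loss} equals $\Psi(f(\bar q))$ at $\bar S$. Its gradient has $\ell_1$ norm at most $2/\tau$, and its Hessian is at most $CI/N$. Taylor's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:align}
There is an absolute constant $C_0$ such that $\E S_{11'}\le\Ave f(q)+C_0Ka^2$.
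\end{lemma}

\begin{proof}
Let $\zeta(h)=\E[Wx/r]$ for $x\sim\cN(h,I)$, so that $\E S_{11'}=\frac1n\sum_i\|\zeta(h_i)\|^2$. By \eqref{eq:tilt}, the $l$th coordinate of $\zeta(h)$ is $\sqrt{m_l}\,h(l)\beta_l(h)$, where
\[
\beta_l(h)=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}(1-2w_l)\,\E e^{-tr^2}\,dt\le\min\{\beta_l(0),\E r^{-1}\}.
\]
At $h=0$ we have $\sqrt{m_l}\beta_l(0)=\E[z(l)x(l)]$ with $z=Wx/r$. By Cauchy--Schwarz, $\sum_lm_l\beta_l(0)^2\le1$. Thus $\E S_{11'}\le K$, which settles the case $a\ge1/4$.

Suppose $a<1/4$, so that $b\ge1/2$. In the rest of this proof constants are absolute. Fix $h$, and let $q=h^\top Mh$ and $X=r^2/(1+q)$. Then $\E X=1$ and $\Var X=(4\|Mh\|^2+2a^2)/(1+q)^2\le2$. Projecting $Wx$ on $Wh$ shows that $\PP(r\le\sqrt q/2)\le e^{-q/8}$. With \eqref{eq:small} and H\"older's inequality, this gives $\E X^{-1}\le C$. The elementary inequality
\[
X^{-1/2}\le1-\tfrac12(X-1)+(X-1)^2X^{-1/2},
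\]
Cauchy--Schwarz and hypercontractivity then give $\E X^{-1/2}\le1+C\Var X$. Hence
\[
\|\zeta(h)\|^2\le q(\E r^{-1})^2\le f(q)(1+C\Var X)\le f(q)+C(\|Mh\|^2+qa^2).
\]
Averaging over the sample proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $K_0=((1+\delta_0^{-1/2})^2+1)/\sigma^2$ and $t_0=f(\sigma^{-2})/2$. If Assumption~\ref{as:regime} holds and $\|\hS\|\le K_0$, then every $M$ satisfies
\[
\cL_n(M)\ge\Psi\big(\max\{\Ave f(q)-C_0K_0a^2+2/n,\ t_0\}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: anti-concentration.} In Steps 1 and 2, constants depend only on $\max\{K_0,1\}$. Fix a negative pair $(1,k)$. By Paley--Zygmund, $\|Mx_1\|^2\ge a^2/2$ with probability at least $1/12$. Given $x_1$ and $i(1)$, Markov's inequality gives $(x_1^\top Mh_{i(k)})^2\le4K_0\|Mx_1\|^2$ with probability at least $1/2$. The variables $x_1^\top M\epsilon_k$ and $x_1^\top M\epsilon_{k'}$ are conditionally independent $\cN(0,\|Mx_1\|^2)$. So with probability at least $c$,
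\begin{equation}\label{eq:event}
x_1^\top Mx_k\ge\|Mx_1\|\ge a/2,\qquad x_1^\top Mx_{k'}\le0,\qquad\max\{r_1,r_k,q_{i(1)}\}\le C.
\end{equation}
For the last condition we chose $C$ so large that, by Markov's inequality, it removes at most half of the probability. On this event $S_{1k}-S_{1k'}\ge ca$.

\emph{Step 2: convexity.} Let $U=\tau\log\big(\frac1{N-2}\sum_{k\ne1,1'}e^{S_{1k}/\tau}\big)$. By symmetry and Jensen's inequality,
\[
\cL_n(M)=\E\Psi(S_{11'}-U)\ge\Psi(\E S_{11'}-\E U).
\]
Group the negative views into pairs $\{k,k'\}$. Concavity of the logarithm gives
\[
\E U\ge\E S_{1k}+\tau\,\E\log\cosh\frac{S_{1k}-S_{1k'}}{2\tau}\ge-\frac2n+c_1\min\{a^2/\tau,a\}.
\]
Here we used Step 1, the bound $\log\cosh t\ge\min\{t^2,|t|\}/4$, and
$n(n-1)\E S_{1k}=\|\sum_i\zeta(h_i)\|^2-\sum_i\|\zeta(h_i)\|^2\ge-n$.
By Lemma~\ref{lem:align}, the conclusion holds whenever $\max\{\tau,a\}\le a_0:=c_1/(2C_0K_0)$.

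\emph{Step 3: choice of constants.} In case (i), take $\sigma_0$ so large that $K_0\le1$ and $a_0\ge\max\{\tau,1\}$. This covers every $M$, since $a\le1$.

In case (ii), take $\tau_0\le a_0$. It remains to treat $a>a_0$. The noise $\epsilon_{1'}$ is independent of the variables in \eqref{eq:event}, and on that event $|x_1^\top Mh_{i(1)}|\le C$. So $S_{1k}\ge0\ge S_{11'}$ with probability bounded below in terms of $K_0$ alone. The first term of \eqref{eq:loss} is nonnegative, and is at least $\log2$ on this event. Hence $\cL_n(M)\ge c_2(K_0)>0$. On the other hand $\Psi(t_0)\le(2B)^{1-t_0/\tau_0}\le c_2$ if $\tau_0$ is small enough.
\end{proof}

\subsection{Random matrix facts}\label{app:rmt}
Consider model \eqref{eq:gmm}, divided by $\sigma$, with $\mu$ deterministic, $\rho$ bounded and $n\ge cp$. Then $\|\hS\|\le C$ w.h.p. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hS$, and set $\Delta=\sqrt{p/n}$ and $\lambda_+=(1+\Delta)^2/\sigma^2$. Let $Z$ be the restriction of $H$ to the hyperplane $\mu^\perp$ (any fixed hyperplane if $\mu=0$). It is an $n\times(p-1)$ matrix with independent $\cN(0,\sigma^{-2})$ entries. Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $Z^\top Z/n$. We use three known facts.
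\begin{enumerate}
\item[(R1)] If $\rho$ is fixed, $n/p\to\delta$ and $\delta\rho^2>1$, then $\sigma^2\lambda_1\to(1+\rho)(1+\frac1{\delta\rho})>(1+\delta^{-1/2})^2$ in probability.
\item[(R2)] If $p\le n\le p^{O(1)}$ and $\rho\le\Delta$, then $|\lambda_1-\lambda_+|+|\omega_1-\lambda_+|\le\Delta p^{-3/5}$ w.h.p.
\item[(R3)] If $p\le n\le p^{O(1)}$, then w.h.p.\ $\omega_1-\omega_j\asymp\Delta(j/p)^{2/3}$ for all $p^{1/10}\le j<p$.
\end{enumerate}
Facts (R1) and (R2) follow from \citet[Theorem 2.3]{bkyy}. For $j\le p/2$, (R3) follows from eigenvalue rigidity \citep[Theorem 2.10]{bekyy}. It extends to larger $j$ by monotonicity and the standard bound $\omega_1-\omega_{p-1}\le C\Delta$.

\begin{lemma}\label{lem:spectral}
If $M$ is a function of $\hS$, then $\Var_n(q)=O_\PP(a^2)$ and $\bar h^\top M\bar h=O_\PP(1/n)$. If moreover $M$ has rank one, then $\Var_n(q)\le C$ w.h.p.
\end{lemma}

\begin{proof}
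The matrix $H'=\mathrm{diag}(y)H$ is independent of $y$ and determines $\hS$ and $q$. Hence $\E[\bar h^\top M\bar h\mid H']=\bar q/n$.

Let $\bar h'$ be the mean row of $H'$. Given $(\hS,\bar h')$, the law of $H'$ is invariant under orthogonal maps of $\RR^n$ that fix $\mathbf 1$. So each row is distributed as $\bar h'+A\zeta$, where $AA^\top=\hS-\bar h'\bar h'^\top$ and $\zeta$ is uniform on the sphere of radius $\sqrt{n-1}$ in $\RR^{n-1}$. Since $\Var(\zeta^\top\Theta\zeta)\le2\|\Theta\|_\Fr^2$, the conditional variance of $q_i$ is at most $C\|\hS\|^2a^2$. Markov's inequality gives the first two claims.

If $M=vv^\top$, then $H'v=\alpha_1\mathbf 1+\alpha_2\zeta'$, where $\alpha_1^2+\alpha_2^2\le\|\hS\|$ and $\zeta'$ is uniform on the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. The last claim follows because $\Ave(\zeta'^4)\to3$ in probability.
\end{proof}

\section{Proofs for Section~\ref{sec:collapse}}

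\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

The gradient is singular near matrices of rank two. The first lemma shows that local minimizers of higher rank stay away from them.

\begin{lemma}\label{lem:nondeg}
Suppose $\|\hS\|\le K$ and $\max_i\|h_i\|^2\le Kp$. There are $c,p_0>0$, depending only on $K$ and $\tau$, such that $p\ge p_0$, $\rank M\ge3$ and $\tr G\ge0$ imply $b\ge c$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of instances with $p\to\infty$, $0<b\to0$ and $\tr G\ge0$. We may assume $m_1\ge1/3$. We show that $\tr G<0$ eventually.

\emph{Step 1: a change of measure.} Let $A=\int_0^\infty\varphi(t)\,dt<\infty$. Since $\varphi(t)\ge e^{-tb}/(1+t)$, we have $A\to\infty$. Integration by parts gives $\int\varphi\sum_lw_l=-\int t\varphi'=A$. Applying Jensen's inequality in \eqref{eq:laplace}, first over the sample and then over $t$, we get
\[
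e^{-K}A\le\E r_1^{-2}\le A .
\]
Define a probability measure on pairs (batch, $t$) by $dQ=e^{-tr_1^2}\,dt\,d\PP/\E r_1^{-2}$. Write $h=h_{i(1)}$. Under $Q$, the pair $(i(1),t)$ has density at most $e^K$ with respect to the product of the uniform law and $\varphi(t)dt/A$. Given this pair, $x_1$ has the law \eqref{eq:tilt} and is independent of the rest of the batch, which keeps its original law given $i(1)$. Consequently
\begin{equation}\label{eq:Q}
t\to\infty\text{ in $Q$-probability},\qquad\E_Q\sum_lw_l(t)\big(1+h(l)^2\big)\le C .
\end{equation}

\emph{Step 2: reduction of the trace.} For each value of $h$, \eqref{eq:laplace} and \eqref{eq:tilt} give
\[
\E\big[\|x\|/r\big]\le C\sqrt p\int_0^\infty t^{-1/2}\varphi(t)\,dt\le C\sqrt p\log A,
\]
where we split the integral at $t=A^2$. The views are independent given the indices. So by \eqref{eq:cjk}, the terms with $j\ne k$ contribute $O(p\log^2A)$ to $\tr G$.

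Write $s=(S_{1k})_{k\ne1}$ and
\[
\psi(s)=\sum_{k\ne1}(\pi_{1k}+\pi_{k1})s_k-2s_{1'} .
\]
We regard $\psi$ as a function of $s\in[-1,1]^{N-1}$, with the other similarities held fixed. It is bounded by $C$. The terms with $j=k$ contribute $-(2\tau)^{-1}\E r_1^{-2}\cdot\E_Q[\|x_1\|^2\psi(s)]$. By \eqref{eq:tilt} and \eqref{eq:Q}, $\E_Q\big|\|x_1\|^2-p-\|h\|^2\big|\le C\sqrt p$. With $\kappa=1+\|h\|^2/p\in[1,1+K]$, it therefore suffices to prove
\begin{equation}\label{eq:goal}
\liminf\E_Q[\kappa\psi(s)]>0 .
\end{equation}

\emph{Step 3: reflection.} Fix $\vartheta\in(0,1/4)$ and let $J=\{l:m_l\ge\vartheta\}$. Eventually $J\subseteq\{1,2\}$ and $\sum_{l\notin J}m_l\le2\vartheta$. Change the signs of the coordinates of $x_1$ in $J$, and let $\tilde s$ be the resulting similarities. Given $(i(1),t)$, this changes the law of $x_1$ by at most $\sum_{l\in J}|h(l)|/\sqrt{1+2t\vartheta}$ in total variation. That bound tends to zero in $Q$-probability. Thus $\E_Q[\kappa\psi(\tilde s)]=\E_Q[\kappa\psi(s)]+o(1)$.

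Let $z_k^\perp$ be the part of $z_k$ outside $J$. Then $|\tilde s_k+s_k|\le2\|z_k^\perp\|$. By \eqref{eq:small}, $\E\|z_k^\perp\|\le2u+C\sqrt\vartheta/u$ for every $u>0$, so $\E_Q\|z_k^\perp\|\le C\vartheta^{1/4}$ for $k\ne1$. Also $|\partial\psi/\partial s_{1'}|\le C$, and $|\partial\psi/\partial s_k|\le C/N$ for the other $k$. Hence
\[
2\E_Q[\kappa\psi(s)]\ge\E_Q\big[\kappa(\psi(s)+\psi(-s))\big]-C\vartheta^{1/4}-o(1).
\]

\emph{Step 4: monotonicity.} The map $s\mapsto(\pi_{1k})_k$ is the gradient of a convex function, and $\partial\pi_{k1}/\partial s_k\ge c/N$. Therefore
\[
\psi(s)+\psi(-s)\ge\frac cN\sum_{k\neq1}s_k^2 .
\]
Let $(1,k)$ be a negative pair. Given $x_1$ and the indices, $\langle z_1,Wx_k\rangle$ is Gaussian with variance at least $m_1z_1(1)^2$. Given $x_1$ and $i(1)$, the mean of $r_k^2$ is at most $1+2K$. Gaussian anti-concentration and Markov's inequality give $\E_Qs_k^2\ge c\,\E_Qz_1(1)^2$. Finally, by \eqref{eq:tilt} and \eqref{eq:Q},
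\[
\E_Qz_1(1)^2=\frac{\int_0^\infty tm_1\E[x_1(1)^2e^{-tr_1^2}]\,dt}{\E r_1^{-2}}\ge\E_Qw_1(t)\to\frac12 .
\]
Choosing $\vartheta$ small proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[overcrowding]\label{lem:crowd}
Let $H=H_0+s\widetilde H$, where $s>0$ and $\widetilde H$ is an $n\times p$ standard Gaussian matrix independent of $H_0$. Fix a diagonal matrix $D$, numbers $0<\eta\le\nu/2$, and an integer $3\le\ell\le p/10$. Let $\mathcal A$ be the event that $\|H\|^2\le Kn$ and that $A=\nu I-H^\top DH/n$ has at least $10\ell$ eigenvalues in $[-\eta,\eta]$. Then
\[
\PP(\mathcal A)\le2\Big(\frac{14\,\eta\sqrt{Knp}}{s\nu\ell}\Big)^{\ell^2}.
\]
\end{lemma}

\begin{proof}
Let $[O_1,O_2]$ be an independent Haar orthogonal matrix, where $O_2$ has $\ell$ columns. Put $H_u=HO_u$ and $A_{uv}=O_u^\top AO_v$.

Fix $H$ in $\mathcal A$, and let $P$ project onto $10\ell$ eigenvectors of $A$ with eigenvalues in $[-\eta,\eta]$. We can write $O_2=X(X^\top X)^{-1/2}$ with $X$ standard Gaussian. By the usual bounds for Gaussian singular values, with probability at least $1-2e^{-\ell/2}\ge1/2$ we have $X^\top PX\succeq\ell I$ and $\|X\|\le2\sqrt p$. Then $O_2^\top PO_2\succeq\frac\ell{4p}I$.

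Since $\Imag(A-\mathrm i\eta)^{-1}\succeq P/(2\eta)$, the block $Y=O_2^\top(A-\mathrm i\eta)^{-1}O_2$ then satisfies $\Imag Y\succeq\frac{\ell}{8p\eta}I$. Hence $\|Y^{-1}\|\le8p\eta/\ell$. By interlacing, $A_{11}$ has at least $\ell$ orthonormal eigenvectors with eigenvalues in $[-\eta,\eta]$. Collect $\ell$ of them in a matrix $U$, chosen as a function of $H_1$. The Schur complement formula gives
\[
-\Imag(Y^{-1})=\eta I+\eta A_{21}(A_{11}^2+\eta^2)^{-1}A_{12}\succeq\frac1{2\eta}A_{21}UU^\top A_{12}.
\]
It follows that $\|A_{21}U\|_\Fr\le4\eta\sqrt p$. We have shown that
\[
\PP(\mathcal A)\le2\,\PP\big(U\text{ exists},\ \|H_1\|^2\le Kn,\ \|A_{21}U\|_\Fr\le4\eta\sqrt p\big).
\]

Condition on $O_1,O_2,H_0,H_1$, and let $J=DH_1U/n$. The singular values of $H_1^\top J=(\nu I-A_{11})U$ are at least $\nu/2$, so those of $J$ are at least $\nu/(2\sqrt{Kn})$. Thus $A_{21}U=-H_2^\top J$ is a Gaussian vector in dimension $\ell^2$ with covariance at least $s^2\nu^2I/(4Kn)$. A ball of radius $u$ in this dimension has volume at most $(\sqrt{2\pi e}\,u/\ell)^{\ell^2}$. Multiplying by the maximum of the density proves the lemma, since $8\sqrt e<14$.
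\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We may assume $n\le p^2$, since otherwise the bound is trivial. After normalization, Assumption~\ref{as:data} holds with a larger $K$. As $\Sigma\succeq I/K$, the matrix $H$ has the form required by Lemma~\ref{lem:crowd}, with a constant $s$. Let $\kappa_0=\tr\Sigma/p\asymp1$. By Gaussian concentration, w.h.p.
\[
\|\hS\|\le C,\qquad\max_i\big|\|h_i\|^2/p-\kappa_0\big|=o(1).
\]
We work on this event. Let $\ell=\lceil C_2((np)^{1/3}+\sqrt{n\log n})\rceil$, and suppose that a local minimizer has rank at least $20\ell$.

By \eqref{eq:kkt} and Lemmas~\ref{lem:nondeg} and~\ref{lem:decomp}, we have $G=A+R$ with $A=\nu I-H^\top DH/n$. Here $|\nu|$, $\max_i|D_i|$ and $\|R\|_\Fr$ are at most $C$, and $\nu+\Ave D\ge c$. Also
\[
0\le\tr G/p=\nu-\kappa_0\Ave D+o(1).
\]
Together these inequalities bound $\nu$ below by a positive constant.

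Since $GM=0$, we have $\|AP_W\|_\Fr=\|RP_W\|_\Fr\le C$. So the $20\ell$ smallest eigenvalues of $A^2$ sum to at most $C$, and $A$ has at least $10\ell$ eigenvalues of absolute value at most $C/\sqrt\ell$. Round $\nu$ and each $D_i$ to the grid $n^{-1}\mathbb Z$. This changes $A$ by at most $C/n\le C/\sqrt\ell$ in operator norm. Hence the event of Lemma~\ref{lem:crowd}, with $\eta=C/\sqrt\ell$ and $\nu\ge c$, occurs for one of at most $(Cn)^{n+1}$ deterministic pairs $(\nu,D)$. The probability of this is at most
\[
2(Cn)^{n+1}\big(C\sqrt{np}\,\ell^{-3/2}\big)^{\ell^2},
\]
which tends to zero if $C_2$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We use the notation of Section~\ref{app:rmt}. Constants do not depend on the ratio $n/p\ge1$. Note that $p^{2/5}\le k_*\le p$ and $\Delta(k_*/p)^{2/3}\le1/k_*$, with equality if $k_*<p$.

Let $k_*\le k<p$, and let $V$ be a matrix with $k$ orthonormal columns in $\mu^\perp$. Define
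\[
q^V=q(VV^\top/k),\qquad e(V)=\omega_1-\Ave q^V .
\]
By Ky Fan's inequality and (R3), w.h.p.\ all such $V$ satisfy
\begin{equation}\label{eq:deficit}
e(V)\ge\tfrac12(\omega_1-\omega_{\lceil k/2\rceil})\ge c\Delta(k/p)^{2/3}.
\end{equation}
The next lemma says that a subspace of nearly maximal sample variance spreads that variance almost evenly over the samples. The subspace may depend on the data in any way.

\begin{lemma}\label{lem:flat}
Let $k_*\le k<p$ be deterministic. There is a random vector $\gamma\in[0,\infty)^n$ with $\Ave\gamma\le\omega_1$ and $\Var_n(\gamma)=O_\PP(1/k)$ such that w.h.p., for all $V$ simultaneously,
\[
\Var_n\big(\sqrt{q^V+\gamma}\,\big)\le C\big(1/k+\Delta\,e(V)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a smoothing distribution.} Let $\varepsilon=\omega_1-\omega_k$. On $\mu^\perp$ define
\[
\Gamma=\beta^{-1}\big((\omega_1+\varepsilon)I-Z^\top Z/n\big)^{-1},\qquad\beta=\sum_j(\omega_1+\varepsilon-\omega_j)^{-1}.
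\]
Then $\tr\Gamma=1$. Since $\beta\ge k/(2\varepsilon)$, we have $\|\Gamma\|\le2/k$. By (R3) and \eqref{eq:deficit}, w.h.p.\ $\beta\le Cp/\Delta=Cn\Delta$ and $\varepsilon\le Ce(V)$ for all $V$. Set $\gamma=q(\Gamma)$. Lemma~\ref{lem:spectral} gives $\Var_n(\gamma)=O_\PP(1/k)$. Given $Z$, let $\Xi$ have $k$ independent $\cN(0,\Gamma)$ columns.

\emph{Step 2: an exponential moment.} For an $n\times k$ matrix $X\neq0$, let $s(X)$ be the standard deviation of its $n$ row norms, and let $\chi(X)=ns(X)^2/\|X\|^2$. Let $O$ be Haar distributed on $SO(n)$. The function $O\mapsto\chi(OX)^{1/2}$ is $1$-Lipschitz in Frobenius norm. By the Poincar\'e inequality on the sphere, $\E\chi(OX)\le n/(n-1)$. Concentration of measure on $SO(n)$ gives $\PP(\chi(OX)^{1/2}>2+t)\le2e^{-cnt^2}$. Hence $\E e^{cn\chi(OX)}\le e^n$ for a small absolute $c$.

Now $OZ$ has the same law as $Z$, and $\Gamma$ depends only on $Z^\top Z$. Thus $\E e^{cn\chi(Z\Xi)}\le e^n$. By Markov's inequality, w.h.p.\ $\E_\Xi e^{cn\chi(Z\Xi)}\le e^{2n}$.

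\emph{Step 3: change of measure.} The relative entropy of the law of $V+\Xi$ with respect to that of $\Xi$ is
\[
\tfrac12\tr(V^\top\Gamma^{-1}V)=\tfrac12\beta k\,(e(V)+\varepsilon)\le Cnk\Delta\,e(V).
\]
The Donsker--Varadhan inequality gives $\E_\Xi\chi(Z(V+\Xi))\le C(1+k\Delta e(V))$ for all $V$. Also $\E_\Xi\|\Xi\|^2\le C(\tr\Gamma+k\|\Gamma\|)\le C$, so $\E_\Xi\|Z(V+\Xi)\|^2\le Cn$. By Cauchy--Schwarz,
\[
\big(\E_\Xi s(Z(V+\Xi))\big)^2\le C(1+k\Delta e(V)).
\]
Row $i$ of $Z(V+\Xi)$ is Gaussian with covariance $\gamma_iI_k$. Its norm has second moment $k(q_i^V+\gamma_i)$ and variance at most $\gamma_i$. So its expected norm is within $\sqrt{\gamma_i}$ of $\sqrt{k(q^V_i+\gamma_i)}$. Standard deviation is a seminorm on $\RR^n$, and therefore
\[
\sqrt k\,\Var_n\big(\sqrt{q^V+\gamma}\,\big)^{1/2}\le\E_\Xi s(Z(V+\Xi))+(\Ave\gamma)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
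All estimates below are uniform over global minimizers $M$.

\emph{Step 1: the lower bound.} Let $M_0$ be the projector onto the top $\lceil k_*/2\rceil$ eigenvectors of $Z^\top Z$, normalized to have trace one, and let $q^0=q(M_0)$. By (R2) and (R3), w.h.p.\ $\Ave q^0\ge\lambda_1-C/k_*$. Lemmas~\ref{lem:upper} and~\ref{lem:spectral} give
\[
\cL_n(M)\le\cL_n(M_0)\le\Psi(f(\lambda_1))+O_\PP(1/k_*).
\]
W.h.p.\ $\lambda_1\le K_0$ and $f(\lambda_1)\ge t_0+c$. Lemma~\ref{lem:lower} and the bound $\Psi'\le-c$ therefore imply
\[
\Ave f(q)-C_0K_0a^2\ge f(\lambda_1)-O_\PP(1/k_*).
\]
We also have $\bar q\le\lambda_1$ and
\[
f(\bar q)-\Ave f(q)=\Ave\frac{(q-\bar q)^2}{(1+q)(1+\bar q)^2}.
\]
Hence
\begin{equation}\label{eq:nearflat}
a^2+\Ave\min\{(q-\bar q)^2,1\}=O_\PP(1/k_*).
\end{equation}
Since $\rank M\ge1/a^2$, this proves the lower bound. It also shows that $b\ge1/2$ w.h.p.

\emph{Step 2: a finer expansion of the gradient.} The array $F$ in \eqref{eq:grad} is a function of the Gram matrix $Y$. Let $\bar F$ be its value at the reference point $\bar Y$ of Lemma~\ref{lem:upper}, and let $d_{jk}=\min\{1,|Y_{jk}-\bar Y_{jk}|\}$. By hypercontractivity, $\|d_{jk}\|_{20|\iota}\le C\min\{1,\|Y_{jk}-\bar Y_{jk}\|_{2|\iota}\}$. So \eqref{eq:xi}, \eqref{eq:Y} and \eqref{eq:nearflat} give
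\[
\max_{j,k}\E\|d_{jk}\|_{20|\iota}^2=O_\PP(1/k_*).
\]
We have the pointwise bounds
\begin{gather*}
|S_{jk}-\bar S_{jk}|\le C(d_{jk}+d_{jj}+d_{kk}),\qquad
\Big|\frac1{r_jr_k}-\frac1{1+\bar q}\Big|\le C(1+r_j^{-2}+r_k^{-2})(d_{jj}+d_{kk}),\\
|\pi_{jk}(S)-\pi_{jk}(\bar S)|\le\frac CN\Big(|S_{jk}-\bar S_{jk}|+\frac1N\sum_{l\neq j}|S_{jl}-\bar S_{jl}|\Big).
\end{gather*}
By \eqref{eq:small}, $\|r_j^{-2}\|_{4/3|\iota}\le C$. H\"older's inequality, with $\frac45=\frac34+\frac1{20}$, and \eqref{eq:cjk} now give $\|F-\bar F\|_*=O_\PP(k_*^{-1/2})$.

The decomposition in Lemma~\ref{lem:decomp} is linear in the array. For $\bar F$, all the weights $D_i$ equal $-Nc_{11'}(\bar S)/(1+\bar q)^2\ge c$, and the remainder is
\[
\bar R=w\,\frac{n\bar h\bar h^\top-\hS}{n-1}\qquad\text{for some }0\le w\le C .
\]
Applying the lemma to $F-\bar F$ and to $F$, we obtain $G=\nu I-H^\top DH/n+\bar R+R'$, where
\begin{equation}\label{eq:fine}
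\|R'\|_\Fr^2+\Var_n(D)=O_\PP(1/k_*),\qquad\text{and w.h.p.}\quad\Ave D\ge c,\quad\max_i|D_i|\le C .
\end{equation}

\emph{Step 3: the upper bound.} Let $k$ be any deterministic sequence of integers with $k/k_*\to\infty$. It suffices to show that w.h.p.\ no global minimizer has rank greater than $k$. We may assume $k<p$. If $\rank M>k$, choose $V$ with $k$ orthonormal columns in $\mathrm{range}(M)\cap\mu^\perp$, and let $M_1=VV^\top/k$.

By \eqref{eq:kkt}, $\tr(G(M_0-M_1))\ge0$. The term $\nu I$ cancels. The term $R'$ contributes $O_\PP(1/k_*)$, because $\|M_0-M_1\|_\Fr\le Ck_*^{-1/2}$. By Lemma~\ref{lem:spectral}, $\tr(\bar RM_0)=O_\PP(1/n)$, while $\tr(\bar RM_1)\ge-C/n$. Thus
\[
\Ave\big(D(q^0-q^V)\big)\le O_\PP(1/k_*).
\]
Lemma~\ref{lem:spectral} and \eqref{eq:fine} give $\Cov_n(D,q^0)=O_\PP(1/k_*)$. Since $\Ave q^0\ge\omega_1-C/k_*$, we conclude that
\[
c\,e(V)\le\Cov_n(D,q^V)+O_\PP(1/k_*).
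\]
Write $\sqrt{q^V+\gamma}=\alpha\mathbf 1+u$ with $\Ave u=0$, so that $0\le\alpha\le C$. Then $q^V=\alpha^2\mathbf 1+2\alpha u+u^2-\gamma$. As $D$ is bounded,
\[
\Cov_n(D,q^V)\le C\big(\Var_n(D)+\Ave(u^2)+\Var_n(\gamma)\big)\le C\Delta\,e(V)+O_\PP(1/k_*),
\]
by Lemma~\ref{lem:flat}. If $C_1$ is large enough, then $C\Delta\le c/2$, and so $k_*e(V)=O_\PP(1)$. But \eqref{eq:deficit} gives $k_*e(V)\ge c(k/k_*)^{2/3}\to\infty$. Hence the probability that such a minimizer exists tends to zero.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gap}

Let $u=\mu/\sqrt\rho$, a uniform unit vector. We use the following result of \citet[Theorem 1, Lemma 1 and Section 4]{lelarge2019}. Let $\cD$ consist of $\lfloor\alpha p\rfloor$ samples from \eqref{eq:gmm}, with each label revealed independently with probability $\eta\in(0,1)$. Let $\bar u=\E[u\mid\cD]$. Then $\|\bar u\|^2$ and $\langle\bar u,u\rangle$ converge in probability to $\theta(\alpha,\eta)$, the unique minimizer on $[0,1)$ of
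\[
\theta\mapsto\alpha(1-\eta)\big(\rho\theta-\E\log\cosh(\rho\theta+\sqrt{\rho\theta}\,g)\big)+\tfrac12\alpha\rho(1-\theta)-\tfrac12\big(\theta+\log(1-\theta)\big).
\]
This minimizer satisfies $\theta/(1-\theta)=\alpha\rho(\eta+(1-\eta)\mathsf m(\rho\theta))$.

By uniqueness, $\theta(\alpha,\eta)$ is continuous. Its limit points as $(\alpha,\eta)\to(\delta,0)$ solve \eqref{eq:fixed}, so they are at most $\theta_*$.

\begin{lemma}\label{lem:subspace}
Let $P$ be an orthogonal projector that depends only on $H$ and independent randomness. If $\rank P\le k$ for a deterministic $k=o(p)$, then $\|Pu\|^2\le\theta_*+o_\PP(1)$.
\end{lemma}

\begin{proof}
Fix $\alpha>\delta$ and $\eta,\varepsilon\in(0,1)$. Realize $H$ as the first $n$ feature vectors of $\cD$, and include the independent randomness in $\cD$. As a function of $\cD$, choose an $\varepsilon$-net of the unit ball in the range of $P$, with at most $(3/\varepsilon)^k$ points. Add $\bar u$ to this net, and let $\hat u$ be the point of the resulting set that is closest to $u$. Given $\cD$, the vector $\hat u$ is a function of $u$ with entropy $o(p)$. Moreover,
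\begin{equation}\label{eq:uhat}
\|u-\hat u\|^2\le\min\big\{\|u-\bar u\|^2,\ 1-\|Pu\|^2+\varepsilon^2\big\}.
\end{equation}

For fixed $s>0$, let $Y=\sqrt{sp}\,u+g'$ with an independent $g'\sim\cN(0,I_p)$. Set $\mathcal E_s=\E\|u-\E[u\mid\cD,Y]\|^2$. In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error, which is nonincreasing \citep{guo2005}. Using this twice, with the chain rule in between, we get
\[
\frac{sp}2\,\mathcal E_s\le I(u;Y\mid\cD)\le o(p)+I(u;Y\mid\cD,\hat u)\le o(p)+\frac{sp}2\,\E\|u-\hat u\|^2 .
\]
The observation $Y$ can be simulated from $\lceil sp/\rho\rceil$ additional labeled samples. Define $(\alpha_s,\eta_s)$ by $\alpha_s\eta_s=\alpha\eta+2s/\rho$ and $\alpha_s(1-\eta_s)=\alpha(1-\eta)+s$. W.h.p.\ a dataset with these parameters has enough labeled and unlabeled samples to simulate $(\cD,Y)$. So $\liminf\mathcal E_s\ge1-\theta(\alpha_s,\eta_s)$. Letting $s\to0$ gives
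\[
\liminf\E\|u-\hat u\|^2\ge1-\theta(\alpha,\eta).
\]
The bounded variable $\|u-\bar u\|^2$ converges in probability to this same value, and it dominates $\|u-\hat u\|^2$. Hence $\|u-\hat u\|^2\to1-\theta(\alpha,\eta)$ in probability. By \eqref{eq:uhat}, $\|Pu\|^2\le\theta(\alpha,\eta)+\varepsilon^2+o_\PP(1)$. Now let $\varepsilon\to0$ and $(\alpha,\eta)\to(\delta,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Theorem~\ref{thm:collapse}, applied conditionally on $\mu$ and the labels, shows that $\rank W\le Cp^{2/3}$ w.h.p. Apply Lemma~\ref{lem:subspace} with $P=P_W$ on this event and $P=0$ otherwise. This proves the bounds on $\|P_W\mu\|$ and $\Err_{\rm after}$.

Given $\mu$, we have $\widehat\mu\sim\cN(\mu,I/n)$. Therefore, in probability,
\[
\Err_{\rm before}=\Phi\Big(-\frac{\langle\widehat\mu,\mu\rangle}{\|\widehat\mu\|}\Big)\to\Phi\Big(-\frac\rho{\sqrt{\rho+1/\delta}}\Big)=\Phi\big(-\sqrt{\rho\theta_{\rm sup}}\big).
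\]
Since $\mathsf m<1$, equation \eqref{eq:fixed} gives $\theta_*<\theta_{\rm sup}$.

Next let $X=\tanh(\gamma+\sqrt\gamma g)$. The density of $\gamma+\sqrt\gamma g$ at $t$ is $e^{2t}$ times its density at $-t$, so $\E X^2=\E X=\mathsf m(\gamma)$. The Gaussian Poincar\'e inequality gives
\[
\mathsf m(1-\mathsf m)=\Var X\le\gamma\,\E(1-X^2)^2\le\gamma(1-\mathsf m).
\]
Thus $\mathsf m(\gamma)\le\gamma$, and \eqref{eq:fixed} has no positive solution when $\delta\rho^2\le1$.

Finally, let $\beta$ minimize $\frac1n\sum_i\log(1+e^{-y_i\langle\beta,h_i\rangle})+\lambda\|\beta\|^2$. The score equation gives $\|\beta\|\le\|\hS\|^{1/2}/(2\lambda)$ and
\[
\|4\lambda\beta-\widehat\mu\|=\Big\|\frac1n\sum_ih_i\tanh\frac{\langle\beta,h_i\rangle}2\Big\|\le\frac{\|\hS\|^{3/2}}{4\lambda}.
\]
So for large fixed $\lambda$, the test error of $\beta$ is w.h.p.\ within $C/\lambda$ of $\Err_{\rm before}$.
\end{proof}

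\section{Proof for Section~\ref{sec:phase}}\label{app:phase}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Part 1 follows from Theorem~\ref{thm:gap} and $\|W\mu\|\le\|W\|_\Fr\|P_W\mu\|$. For the other parts, let $\delta\rho^2>1$. In Steps 1 and 2 we condition on $\mu$.

\emph{Step 1: the outlier lowers the loss.} Let $v$ be the top eigenvector of $\hS$. Let $M_0$ be the projector onto its top $\lceil\sqrt p\rceil$ eigenvectors, normalized to have trace one. For fixed $s\in(0,1)$, consider $M_s=(1-s)M_0+svv^\top$. By (R1) and the Marchenko--Pastur law, $\Ave q(M_s)\ge\lambda_++cs-o_\PP(1)$. Lemma~\ref{lem:spectral}, applied to $M_0$ and to $vv^\top$, gives
\[
\|M_s\|_\Fr^2+\Var_n(q(M_s))+\bar h^\top M_s\bar h\le Cs^2+o_\PP(1).
\]
By Lemma~\ref{lem:upper}, $\cL_n(M_s)\le\Psi(f(\lambda_+))-cs+Cs^2+o_\PP(1)$. Choosing $s$ small, we find $c_3>0$ such that w.h.p.
\begin{equation}\label{eq:gain}
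\min\cL_n\le\Psi(f(\lambda_+))-c_3 .
\end{equation}

\emph{Step 2: a head that ignores $\mu$ cannot achieve this.} Let $\cL_n^0$ be the loss on the pure noise features $g_i/\sigma$. Their second moment matrix has norm $\lambda_++o_\PP(1)$, which is at most $K_0$ w.h.p. Lemma~\ref{lem:lower} and the concavity of $f$ give
\begin{equation}\label{eq:null}
\min\cL_n^0\ge\Psi(f(\lambda_+))-o_\PP(1).
\end{equation}
Couple the two losses through the same batch and augmentations. Corresponding views differ by $\pm\mu/\sigma$, so their embeddings differ by at most $2\min\{1,\|W\mu\|/(\sigma r_j)\}$. By \eqref{eq:small}, this has mean at most $C\|W\mu\|^{1/2}$. By \eqref{eq:cjk}, every $W$ with $\|W\|_\Fr=1$ then satisfies
\[
|\cL_n(W)-\cL_n^0(W)|\le C\|W\mu\|^{1/2}.
\]
Together with \eqref{eq:gain} and \eqref{eq:null}, this shows that w.h.p.\ every global minimizer has $T(W)\ge c$.

\emph{Step 3: the two ends of the spectrum.} With $u=\mu/\sqrt\rho$ and any $k$,
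\[
c\le T(W)=\sum_lm_lu(l)^2\le\sum_{l\le k}u(l)^2+\frac1k .
\]
Taking $k=\lceil2/c\rceil$ proves the claim about the top singular vectors. By Theorem~\ref{thm:gap}, the kernel carries a fraction at least $1-\theta_*-o_\PP(1)$, and $1-\theta_*>1/(1+\delta\rho)$. This proves part 2.

\emph{Step 4: few labels.} Here $\widehat\mu-\mu\sim\cN(0,I/m)$ is independent of $(\mu,W)$. Since $m\ll p$, we have $\langle\widehat\mu,\mu\rangle/\|\widehat\mu\|\to0$ in probability, so the error before the head tends to $1/2$. After the head, the error is $\Phi(-\widehat\mu^\top M\mu/\|M\widehat\mu\|)$. We have $\E\|M(\widehat\mu-\mu)\|^2\le1/m\to0$ and $\|M\mu\|^2\le\mu^\top M\mu$. Since $\mu^\top M\mu\ge c\rho$ w.h.p., this error is at most $\Phi(-\sqrt{c\rho})+o_\PP(1)$.
\end{proof}

\end{document}
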